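# Optimal Composition of Statistic Maximal Leakage Across Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistic maximal leakage (SML) bounds what a data release reveals about one known secret under the worst prior. Its guarantees add up over releases of the same dataset. We ask what is guaranteed when several datasets are released, each with an SML bound for its own secret. Additivity fails: two releases by randomized response that leak one bit each can leak more than 16 bits together. We prove that the subadditive quantity is instead $(e^{\Pi}-1)/(s-1)$, where $\Pi$ is the SML and $s$ is the number of secret values. When mechanisms may share a public seed, the resulting bound is attained for all parameters. For $n$ independent mechanisms, we determine the worst case to within $2^{-n}$, and for adaptive mechanisms we show that it grows exponentially faster. We also compute the leakage rate of every fixed mechanism. It equals the SML exactly when the SML coincides with maximal leakage or with $\log s$.

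## I. Introduction

A privacy guarantee is usually certified for one dataset, while an attacker sees releases from many. In the model of Wang, Lin, and Fanti [1], a data holder has a distribution parameter $\Theta$ and a secret $G=\mathfrak g(\Theta)$. Their *statistic maximal leakage* (SML) is the logarithm of the largest factor, over all priors, by which a release improves the chance of guessing $G$. They prove additive composition for repeated releases with one dataset and one secret.

Now let $n$ data holders each release their own dataset, with an SML guarantee for their own secret. How much do the releases leak about the tuple of secrets? We want an answer that meets three requirements:

1. *No assumption on the prior.* The datasets may be correlated in any way, since SML is meant for holders who cannot specify a prior.
2. *Local accounting.* The bound should use only each holder's SML $\Pi_i$ and number of secret values $s_i$.
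3. *Optimality.* No smaller bound should follow from these numbers.

The obvious candidate, $\sum_i\Pi_i$, is not a valid bound. The non-secret part of one dataset may depend on the secret of another, and its holder's guarantee does not refer to that secret. Nevertheless, the individual guarantees do constrain the joint leakage. We obtain the following results.

- *Optimal composition.* The *advantage* $\delta=(e^\Pi-1)/(s-1)$ of the joint release is at most $\min\{1,\sum_i\delta_i\}$. Mechanisms that share a public seed attain this bound for all parameters (Thm. 1).
- *Independent mechanisms.* Without a seed, $\delta\le 1-\prod_i(1-\delta_i)+2^{-n}$. The main term is always attainable, and the error term is optimal up to a factor of 3 (Thm. 2).
- *Adaptivity.* With one bit of SML per release, guessing all the secrets with constant probability takes order $s$ non-adaptive releases, but only order $\log s$ adaptive ones (Thm. 3).
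- *Fixed mechanisms.* We give a single-letter formula for the leakage rate of any mechanism, and identify the mechanisms for which SML is additive (Thm. 4). The quantization mechanism of [1] is additive, whereas randomized response can be very far from additive (§V).

## II. Related Work

We group earlier work into information-theoretic measures, indistinguishability-based measures, and channel coding.

### A. Information-Theoretic Measures

*a) Maximal leakage and SML.* Maximal leakage [2] protects every function of the input. Under a worst-case prior it is additive over product channels, so our question does not arise for it. The closest result to ours is the composition theorem [1, Thm. 2]. Applying it here would require the SML of each mechanism for the *whole tuple* of secrets, which can be much larger than its SML for its own secret.

*b) Correlated secrets.* It is well known that a release can leak a secret that is merely correlated with its input. Bordenabe and Smith [3] quantify this effect for $g$-leakage, and Kawamoto et al. [4] study the $g$-leakage of composed channels. We know of no earlier joint bound that assumes only a guarantee on one function of each input.

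### B. Indistinguishability-Based Measures

Kairouz et al. [5] found the optimal composition rule for differential privacy. Bai et al. [6] show that Pufferfish privacy can collapse under repeated releases, and give conditions that prevent this.

Closest in form to Thm. 2 is the result of Chatzikokolakis et al. [7, Thm. 3] that Bayes security $\beta^*$ is supermultiplicative. There, $1-\beta^*$ is the largest total variation distance between the output laws of *any* two inputs. That bound is vacuous as soon as two inputs have disjoint output supports, as happens under quantization. We use the same normalization of guessing probability, but only assume a bound on the smaller quantity $\delta$.

### C. Channel Coding

Barman and Fawzi [8] treat one-shot coding as a coverage problem and compare it with the meta-converse of [9] by random rounding. We use their viewpoint throughout, and Lemma 3 is a variant of their comparison. Their rounding loses a constant factor, which is unavoidable for a single channel. Our main technical step, Lemma 1, compares a product with its factors without such a loss. The proof of Thm. 4 adapts the correct-decoding arguments of Arimoto [10] and of Dueck and Körner [11].

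## III. Notation and Problem Setting

All alphabets are finite, and logarithms are natural unless bits are specified. A secret function $\mathfrak g$ maps a parameter set $\mathbf\Theta$ onto $[s]=\{1,\dots,s\}$, where $s\ge2$. We write $\mathbf\Theta_g=\mathfrak g^{-1}(g)$. A mechanism $\mathcal M$ releases $y$ on input $\theta$ with probability $\mathcal M(y|\theta)$. Its SML is
$$\Pi=\sup\ \log\frac{\mathbb P(\hat G=G)}{\max_g\mathbb P(G=g)},$$
where the supremum is over priors and over estimates $\hat G$ computed from the output.

A *selection* is a map $\phi$ with $\phi(g)\in\mathbf\Theta_g$ for every $g$. By [1, Prop. 1],
$$e^{\Pi}=\max_\phi\sum_y\max_g\mathcal M(y|\phi(g)).\tag{1}$$
Thus $e^\Pi/s$ is the best probability of guessing a uniformly distributed secret. Also $\Pi\le\min\{\log s,\mathcal L\}$, where $\mathcal L=\log\sum_y\max_\theta\mathcal M(y|\theta)$ is maximal leakage under a worst-case prior. We define the *advantage*
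$$\delta=\frac{e^\Pi-1}{s-1}\in[0,1].$$

### A. Several Datasets

Holder $i\in[n]$ has a parameter set $\mathbf\Theta_i$, a secret $\mathfrak g_i$ with $s_i$ values, and a mechanism $\mathcal M_i$ with SML $\Pi_i$ and advantage $\delta_i$. The *joint release* has input set $\prod_i\mathbf\Theta_i$, and its secret $(\mathfrak g_1,\dots,\mathfrak g_n)$ has $N=\prod_is_i$ values. In Thms. 1–3, $\Pi$ and $\delta=(e^\Pi-1)/(N-1)$ refer to the joint release.

The mechanisms *share a public seed* if their randomness is independent given a finite random variable $Z$ that is independent of the data. The seed counts as part of every output, including when $\Pi_i$ is computed. If $Z$ is constant, the mechanisms are *independent*.

## IV. Composition Across Datasets

### A. The Optimal Composition Theorem

**Theorem 1 (Optimal composition).** *Mechanisms that are independent or share a public seed satisfy*
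$$\frac{e^{\Pi}-1}{N-1}\le\min\Big\{1,\ \sum_{i=1}^n\frac{e^{\Pi_i}-1}{s_i-1}\Big\}.$$
*For all $n$, all $s_i\ge2$ and all $\Pi_i\in[0,\log s_i]$, some mechanisms with a public seed attain equality.*

(Proof in App. A.) For two holders with the same $s$ and the same SML $\epsilon$, the worst-case joint leakage is therefore
$$\log\min\{s^2,\ 1+2(s+1)(e^\epsilon-1)\}.$$
This is unbounded in $s$ for every $\epsilon>0$. The extremal prior makes the secrets independent and uniform, so independence of the secrets is no remedy.

The theorem follows from an inequality on a grid. For a family of at least two distributions, put
$$\operatorname{adv}(P_m)_{m\in I}=\frac{\sum_y\max_{m\in I}P_m(y)-1}{|I|-1}.$$

**Lemma 1 (Rows and columns).** *Let $s,t\ge2$, and attach distributions $P_m,Q_m$ to each cell $m$ of a grid with $s$ rows and $t$ columns. Let $R$ consist of one uniformly random cell from each row, chosen independently. Define $C$ in the same way for columns. Then*
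$$\operatorname{adv}(P_m\otimes Q_m)_{m\in[s]\times[t]}\le\mathbb E\operatorname{adv}(P_m)_{m\in R}+\mathbb E\operatorname{adv}(Q_m)_{m\in C}.$$

(Proof in App. A.) Rows correspond to the first secret and columns to the second. The lemma turns any attack on the pair into attacks on the two separate releases, with no loss in total advantage.

### B. Independent Mechanisms

**Theorem 2 (Independent mechanisms).** *Independent mechanisms satisfy*
$$\delta\le1-\prod_{i=1}^n(1-\delta_i)+2^{-n}.$$
*For all $s_i$ and $\delta_i$, some independent mechanisms have $\delta=1-\prod_i(1-\delta_i)$. For every $n\ge2$, there are independent mechanisms with $s_i=2$, $\delta_i=1/2$ and $\delta\ge1-\prod_i(1-\delta_i)+2^{-n}/3$.*

(Proof in App. B.) Up to $2^{-n}$, the worst case is that holder $i$ publishes the whole dataset with probability $\delta_i$ and publishes nothing otherwise.

Thms. 1 and 2 also apply to ordinary channel coding. For a channel $W$ with input set $\mathbf X$, take $\mathbf\Theta=[s]\times\mathbf X$. Let the first coordinate be the secret, and apply $W$ to the second. Selections are then codes, and $1-\delta=\frac{s}{s-1}P_e(W,s)$, where $P_e(W,s)$ is the least average error probability with $s$ messages. Both theorems therefore bound the error probability of a product channel from below, using one error probability for each factor.

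### C. Adaptive Mechanisms

On a single dataset, the additive bound survives an adaptive choice of mechanisms [1, Thm. 2]. Across datasets, adaptivity changes the answer.

**Theorem 3 (Adaptive composition).** *Let $n\ge2$ and $s_1=\dots=s_n=s$. Suppose that $\mathcal M_i$ is chosen as a function of the earlier outputs and uses fresh randomness. Suppose also that every possible choice has SML at most $\epsilon_i$ for $\mathfrak g_i$. Put*
$$\Pi^\star=(n-1)\log s+\min\Big\{\log s,\ \sum_i\epsilon_i\Big\}.$$
*Then $\Pi\le\Pi^\star+\log\frac32$. If $\epsilon_n\ge\log2$, some such mechanisms have $\Pi\ge\Pi^\star-\log3$.*

(Proof in App. C.) With one bit per release, Thm. 1 limits the non-adaptive advantage to $n/(s-1)$. Adaptively, all the secrets can be guessed with probability at least $1/3$ once $n\ge\log_2s$. The early releases narrow down the last holder's secret, and the last mechanism spends its budget on the remaining candidates.

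### D. The Leakage Rate of a Fixed Mechanism

The preceding bounds use only the budgets. Now fix a mechanism $\mathcal M$ with SML $\Pi$, and let $\Pi^{[n]}$ be the joint SML of $n$ independent copies applied to $n$ datasets. Set $F_\infty=\mathcal L$, and for $1\le\alpha<\infty$ set
$$F_\alpha=\max_{p_1,\dots,p_s}\log\sum_y\Big(\sum_g\sum_{\theta\in\mathbf\Theta_g}p_g(\theta)\,\mathcal M(y|\theta)^\alpha\Big)^{1/\alpha},$$
where $p_g$ ranges over distributions on $\mathbf\Theta_g$. Note that $F_1=\log s$.

**Theorem 4 (Leakage rate).** *For every mechanism and secret,*
$$\lim_{n\to\infty}\frac{\Pi^{[n]}}n=\min_{\alpha\in[1,\infty]}F_\alpha.$$
*If $\Pi=\min\{\log s,\mathcal L\}$, then $\Pi^{[n]}=n\Pi$ for all $n$. Otherwise the limit is strictly larger than $\Pi$.*

(Proof in App. D.) The bound $\min\{\log s,\mathcal L\}$ holds for every secret with $s$ values. So additivity fails precisely when knowing the secret function improves the guarantee.

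## V. Mechanisms for Tabular Data

In [1], a table is a histogram over $d$ categories whose entries are multiples of $1/\tau$. We take the feasible categories to be known and the secret to be one entry, so $s=\tau+1$.

*a) Quantization mechanism.* Its output law depends on $\theta$ only through the secret. Hence $\Pi=\mathcal L$, and Thm. 4 gives $\Pi^{[n]}=n\Pi$.

*b) Randomized response.* This mechanism can be described as returning $\theta$ with probability $p$, and otherwise returning a uniform element of $\mathbf\Theta$. By (1), its advantage is $p$.

**Proposition 1.** *Suppose that $k$ of the secret values satisfy $|\mathbf\Theta_g|\ge k^{n-1}$. Then randomized response has*
$$k^n\Big(1-(1-p)^n-\frac{nk^n}{|\mathbf\Theta|}\Big)\le e^{\Pi^{[n]}}\le1+(s^n-1)np.$$

(Proof in App. E.) The Census Income parameters in [1] are $\tau=48{,}842$ and $d=22{,}381$. All but two secret values have at least $\binom d2>s$ histograms, so for $n=2$ we may take $k=s-2$. One bit of SML corresponds to $p=1/(s-1)$, and Prop. 1 gives
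$$97{,}678\le e^{\Pi^{[2]}}\le97{,}689.$$
Two one-bit releases thus have a joint SML between 16.57 and 16.58 bits under randomized response, compared with 2 bits under quantization.

## VI. Conclusion and Discussion

Holders of different datasets who use SML should add their advantages $(e^{\Pi_i}-1)/(s_i-1)$. Thm. 1 shows that this rule is valid for non-adaptive releases and is optimal when public seeds are allowed. Two questions remain.

*a) A few independent mechanisms.* For small $n$ without a seed, Thms. 1 and 2 bracket the worst case but do not determine it. We do not know whether the term $2^{-n}$ can be dropped when all $\delta_i$ are below an absolute constant.

*b) Restricted priors.* Our extremal priors encode one holder's secret in another holder's data, as the definition of SML permits. For independent datasets, guessing probabilities factor and the bound $\sum_i\Pi_i$ holds. It would be useful to interpolate between these cases.

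## Appendix A. Proofs of Lemma 1 and Thm. 1

### A. A Hitting Estimate

Consider the grid of Lemma 1, with $N=st$ cells. For a nonempty set $S$ of $\sigma$ cells, put $a=\sigma/N$, $\pi=\mathbb P(R\cap S\ne\emptyset)$, and
$$D(S)=\frac{N-1}{s-1}(\pi-a),$$
$$\zeta=\frac{(s-1)a}{1-a+(s-1)a}=\frac{(s-1)\sigma}{N+(s-2)\sigma},\qquad h=1+\frac{(\sigma-1)(t-1)}{\sigma+t-2}=\frac{\sigma t-1}{\sigma+t-2}.$$

**Lemma 2.**

(a) *For all $s,t\ge2$, we have $D(S)\ge(1-a)h$.*

(b) *If $s\le t$, then $D(S)\ge(1-a)\big(\sigma(1-\zeta)+\zeta\big)$.*

*Proof.* If $a=1$, all these quantities vanish. Otherwise put $K=D(S)/(1-a)$. If $S$ has $\sigma_g$ cells in row $g$, then $1-\pi=\prod_g(1-\sigma_g/t)$.

*Case $\sigma\ge s$.* The AM–GM inequality gives $1-\pi\le(1-a)^s$. Bernoulli's inequality gives
$$(1-a)^{-(s-1)}\ge1+\frac{(s-1)a}{1-a}=\frac1{1-\zeta}.$$
Hence $(\pi-a)/(1-a)\ge\zeta$, so
$$K\ge\frac{(N-1)\sigma}{N+(s-2)\sigma}.$$
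Part (a) now follows from the identity
$$(N-1)\sigma(\sigma+t-2)-(\sigma t-1)\big(N+(s-2)\sigma\big)=(\sigma-s)\big((2t-1)\sigma-t\big)\ge0.$$
Part (b) follows from
$$\sigma(1-\zeta)+\zeta=\frac{(N-1+s-\sigma)\sigma}{N+(s-2)\sigma}.$$

*Case $\sigma\le s$.* Two applications of Bernoulli's inequality give
$$1-\pi\le\Big(1-\frac1t\Big)^\sigma\le\frac{t-1}{t}\Big(1+\frac{\sigma-1}{t-1}\Big)^{-1}=1-\frac ht.$$
Thus $\pi-a\ge(sh-\sigma)/N$, and
$$K-h\ge\frac{(N-1)(sh-\sigma)-(s-1)(N-\sigma)h}{(s-1)(N-\sigma)}.$$
The coefficient of $h$ in the numerator is $s(\sigma+t-2)+(s-\sigma)$. Since $h(\sigma+t-2)=\sigma t-1$, the numerator equals $(h-1)(s-\sigma)\ge0$. This proves (a).

For (b), write $\sigma(1-\zeta)+\zeta=1+(\sigma-1)(1-\zeta)$. By (a), it suffices to show that $1-\zeta\le(t-1)/(\sigma+t-2)$. This holds because
$$(t-1)\big(N+(s-2)\sigma\big)-(N-\sigma)(\sigma+t-2)=(s-\sigma)(t-\sigma)\ge0$$
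when $\sigma\le s\le t$. ∎

### B. Proof of Lemma 1

By symmetry, assume $s\le t$.

*Step 1: level sets.* For each nonempty set $S$ of cells, define
$$\nu(S)=\sum_y\int_0^\infty\mathbf 1\big[\{m:P_m(y)\ge\ell\}=S\big]\,d\ell.$$
Define $\nu'(T)$ from $(Q_m)$ in the same way. For every nonempty set $I$ of cells,
$$\sum_y\max_{m\in I}P_m(y)=\sum_S\nu(S)\,\mathbf 1[S\cap I\ne\emptyset].\tag{2}$$
Taking $I=\{m\}$ gives $\sum_{S\ni m}\nu(S)=1$. Consequently,
$$\sum_S\nu(S)\frac{|S|}N=1,\qquad\sum_S\nu(S)\,|S\cap T|=|T|\quad\text{for every }T.\tag{3}$$
The same identities hold for $\nu'$. Let $D'(T)$ be the column analogue of $D(S)$. By (2) and (3),
$$\sum_S\nu(S)D(S)=(N-1)\,\mathbb E\operatorname{adv}(P_m)_{m\in R},\qquad\sum_T\nu'(T)D'(T)=(N-1)\,\mathbb E\operatorname{adv}(Q_m)_{m\in C}.\tag{4}$$
For fixed $y,y'$, the number $\max_mP_m(y)Q_m(y')$ is at most the area of $\bigcup_m[0,P_m(y)]\times[0,Q_m(y')]$. Therefore
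$$\sum_{y,y'}\max_mP_m(y)Q_m(y')\le\sum_{S,T}\nu(S)\nu'(T)\,\mathbf 1[S\cap T\ne\emptyset].\tag{5}$$

*Step 2: a pointwise bound.* Let $a,\zeta$ be as in Lemma 2. Put $b=|T|/N$ and $w=(s-1)/(|T|+s-2)\in(0,1]$. Define the nonnegative numbers
$$x_S=(1-a)(1-\zeta),\qquad z_S=(1-a)\zeta,$$
$$x'_T=(1-b)w^2,\qquad z'_T=(1-b)\big(1-w^2+(s-1)(1-w)^2\big).$$
We claim that
$$\mathbf 1[S\cap T\ne\emptyset]\le ab+|S\cap T|(x_S+x'_T)+z_Sb+z'_Ta.\tag{6}$$
All terms on the right are nonnegative. So it suffices to show that the right side is at least 1 when $|S\cap T|$ is replaced by 1. Expanding gives
$$ab+x_S+z_Sb-1=-(1-b)\big(a+(1-a)\zeta\big),$$
$$x'_T+z'_Ta=(1-b)\big(a+(1-a)w^2+(s-1)a(1-w)^2\big).$$
For $u,v\ge0$ with $u+v>0$, Cauchy–Schwarz gives $uw^2+v(1-w)^2\ge uv/(u+v)$. With $u=1-a$ and $v=(s-1)a$, the last quantity is $(1-a)\zeta$. The two displayed expressions thus have a nonnegative sum, which proves (6).

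*Step 3: summation.* Insert (6) into (5) and use (3). The right side of (5) is then at most
$$1+\sum_S\nu(S)\big(|S|x_S+z_S\big)+\sum_T\nu'(T)\big(|T|x'_T+z'_T\big).$$
Lemma 2(b) gives $|S|x_S+z_S\le D(S)$. By the choice of $w$,
$$|T|x'_T+z'_T=(1-b)\Big(1+\frac{(|T|-1)(s-1)}{|T|+s-2}\Big).$$
This is at most $D'(T)$, by Lemma 2(a) for the transposed grid. Now (4) completes the proof. ∎

### C. Proof of Thm. 1

Write $\operatorname{adv}(\mathcal M,\phi)$ for the advantage of the family $(\mathcal M(\cdot|\phi(g)))_g$. Let $\phi$ be a selection for the joint secret. We claim that there are random selections $\psi_i$ for $\mathfrak g_i$, *whose laws depend only on $\phi$*, such that all independent mechanisms satisfy
$$\operatorname{adv}\Big(\bigotimes_i\mathcal M_i,\phi\Big)\le\sum_i\mathbb E\operatorname{adv}(\mathcal M_i,\psi_i).\tag{7}$$
The case $n=1$ is trivial. For $n\ge2$, index rows by the first secret and columns by the tuple of the other secrets. Let $P_m$ be the law of the first output on input $\phi(m)$, and let $Q_m$ be the law of the other outputs. The first coordinates of $\phi$ on $R$ form a selection for $\mathfrak g_1$. The remaining coordinates of $\phi$ on $C$ form a selection for $(\mathfrak g_2,\dots,\mathfrak g_n)$. Lemma 1 and the induction hypothesis give (7).

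With a seed, apply (7) for each value of $Z$ and average. Since $Z$ is part of the output, the advantage of a fixed selection is the average of its advantages given $Z$. The laws of the $\psi_i$ do not depend on $Z$, so the $i$th averaged term is at most $\delta_i$ by (1). Maximizing over $\phi$ proves the bound.

For equality, let $\mathbf\Theta_i=\prod_j[s_j]$, and let $\mathfrak g_i$ be the $i$th coordinate. Place consecutive arcs of lengths $\delta_1,\dots,\delta_n$ on a circle of length 1. Let $Z$ record which arcs contain a uniformly random point. Holder $i$ outputs its input if arc $i$ contains the point, and outputs $\bot$ otherwise. Its advantage is $\delta_i$. The selection $\phi(m)=(m,\dots,m)$ has joint advantage equal to the length of the union of the arcs, which is $\min\{1,\sum_i\delta_i\}$. ∎

## Appendix B. Proof of Thm. 2

We write $\|\mu\|$ for the total mass of a nonnegative measure.

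**Lemma 3.** *For every mechanism and secret, there are a measure $\mu$ on the outputs and numbers $r_g\in[0,1]$ such that $\|\mu\|\le\min\{e^\Pi,s/2\}$, $\frac1s\sum_gr_g\le\delta$, and*
$$\sum_y\min\{\mathcal M(y|\theta),\mu(y)\}\ge1-r_g\qquad\text{for all }g\text{ and }\theta\in\mathbf\Theta_g.$$

*Proof.* Fix distributions $p_g$ on $\mathbf\Theta_g$, and draw $\theta_g\sim p_g$ independently. For an output $y$ and a level $\ell>0$, put
$$q_g=\mathbb P(\mathcal M(y|\theta_g)\ge\ell),\quad u=\sum_gq_g,\quad\pi=1-\prod_g(1-q_g),\quad f=\min\{\pi,u/2\}.$$
Let $\int$ denote summation over $y$ and integration over $\ell$. Then $\int u=s$, and $\int\pi\le e^\Pi$ by (1). We claim that
$$uf\ge\frac{s}{s-1}(u-\pi).\tag{8}$$
When $f=u/2$, this follows from $u-\pi\le\sum_{g<g'}q_gq_{g'}\le\frac{s-1}{2s}u^2$. When $f=\pi$, put $a=u/s$. Then
$$1-\pi\le(1-a)^s\le\frac{1-a}{1+(s-1)a}.$$
So $\pi\ge su/(s+(s-1)u)$, which rearranges to (8).

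Set $\mu(y)=\int_0^\infty f(y,\ell)\,d\ell$. This measure satisfies the mass bound. Since $0\le f\le1$, we have $\min\{c,\mu(y)\}\ge\int_0^cf(y,\ell)\,d\ell$ for all $c\ge0$. Hence
$$\sum_g\mathbb E\sum_y\min\{\mathcal M(y|\theta_g),\mu(y)\}\ge\int uf\ge\frac{s(s-e^\Pi)}{s-1}=s(1-\delta).$$
The left side is continuous, concave in $\mu$, and affine in $(p_g)_g$. Both variables range over compact convex sets. By the minimax theorem, a single $\mu$ with the required mass bound works for all $(p_g)_g$. For this $\mu$, define $1-r_g=\min_{\theta\in\mathbf\Theta_g}\sum_y\min\{\mathcal M(y|\theta),\mu(y)\}$. ∎

*Upper bound.* Let $\phi=(\phi_1,\dots,\phi_n)$ be an optimal joint selection, and let $P_m$ be the output law on input $\phi(m)$. Take $\mu_i$ and $r_{i,g}$ from Lemma 3, and put
$$\mu=\bigotimes_i\mu_i,\qquad\widetilde P_m=\bigotimes_i\min\{\mathcal M_i(\cdot|\phi_i(m)),\mu_i\}.$$
Since $\widetilde P_m\le\min\{P_m,\mu\}$, we have $\max_mP_m\le\mu+\sum_m(P_m-\widetilde P_m)$ pointwise. Summing over outputs gives
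$$\frac{e^\Pi}N\le\frac{\|\mu\|}N+\frac1N\sum_m\big(1-\|\widetilde P_m\|\big).\tag{9}$$
Here $\|\mu\|\le2^{-n}N$, and
$$\frac1N\sum_m\|\widetilde P_m\|\ge\frac1N\sum_m\prod_i(1-r_{i,m_i})\ge\prod_i(1-\delta_i).$$
The bound follows because $\delta\le e^\Pi/N$.

*The main term.* Use the equality construction from App. A, but let the holders reveal their inputs independently, with probabilities $\delta_i$.

*The error term.* Give each holder an input $(g,c)\in\{0,1\}^2$ with secret $g$. The output is a pair of bits $(y_0,y_1)$, where $y_g=c$ and the other bit is uniform. Any two inputs with different secrets share exactly one possible output. Thus $e^{\Pi_i}=3/2$ and $\delta_i=1/2$.

Use the selection $\phi_i(m)=(m_i,m_{i+1})$, with indices modulo $n$. This is the cyclic pattern of the game in [12]. Each $P_m$ is uniform on $2^n$ outputs.

If $m\ne m'$ are not complementary, some $i$ has $m_i=m'_i$ and $m_{i+1}\ne m'_{i+1}$. Their output supports are then disjoint. Complementary tuples share exactly one output. Hence $e^\Pi\ge2^{-n}(4^n-2^{n-1})=2^n-\frac12$, and for $n\ge2$,
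$$\delta\ge1-\frac1{2(2^n-1)}\ge1-2^{-n}+\frac{2^{-n}}3.\qquad∎$$

## Appendix C. Proof of Thm. 3

Put $L_i=e^{\epsilon_i}$ and $\Lambda=\prod_iL_i$. Then $e^{\Pi^\star}/N=\min\{1,\Lambda/s\}$.

*Upper bound.* We may assume $\Lambda\le s$. Apply Lemma 3 to the mechanism chosen after each history $y^{<i}$. This gives measures $\mu_i(\cdot|y^{<i})$ and numbers $r_{i,g}(y^{<i})$. For an optimal joint selection $\phi$, define measures on the first $i$ outputs by
$$\mu^{(i)}=\prod_{j\le i}\mu_j(y_j|y^{<j}),\qquad\widetilde P_m^{(i)}=\prod_{j\le i}\min\{\mathcal M_j(y_j|\phi_j(m),y^{<j}),\ \mu_j(y_j|y^{<j})\}.$$
Then $\|\mu^{(i)}\|\le L_1\cdots L_i$, and
$$\|\widetilde P_m^{(i-1)}\|-\|\widetilde P_m^{(i)}\|\le\sum_{y^{<i}}\mu^{(i-1)}(y^{<i})\,r_{i,m_i}(y^{<i}).$$
The average of the right side over $m$ is at most $L_1\cdots L_{i-1}(L_i-1)/(s-1)$. These bounds telescope when summed over $i$. Inequality (9) holds for $\mu^{(n)}$ and $\widetilde P_m^{(n)}$ by the same pointwise argument, so
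$$\frac{e^\Pi}N\le\frac\Lambda{s^n}+\frac{\Lambda-1}{s-1}\le\frac{3\Lambda}{2s}.$$

*Lower bound.* Let $\mathbf\Theta_i=[s]^n$, and let $\mathfrak g_i$ be the $i$th coordinate.

For $i<n$, holder $i$ outputs a random set $T_i\subseteq[s]$. It contains the $n$th coordinate of the holder's input, and contains every other element independently with probability $q=1/L_i$. Then
$$e^{\Pi_i}\le\sum_{T\subseteq[s]}q^{|T|-1}(1-q)^{s-|T|}=L_i.$$

Let $T=\bigcap_{i<n}T_i$ and $c=L_n-1\ge1$. If the last holder's secret lies in $T$, that holder outputs its entire input with probability $\min\{1,c/|T|\}$. In all other cases it outputs $\bot$. For each fixed $T$, (1) shows that this mechanism has SML at most $\log(1+c)=\epsilon_n$.

Now give all holders the same uniformly random input. The last secret always lies in $T$, and $\mathbb E|T|-1=(s-1)L_n/\Lambda$. The attacker succeeds whenever the last input is revealed. By Jensen's inequality and $L_n\le2c$,
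$$\frac{e^\Pi}N\ge\mathbb E\min\Big\{1,\frac c{|T|}\Big\}\ge\mathbb E\frac c{c+|T|-1}\ge\frac1{1+2s/\Lambda}\ge\frac13\min\Big\{1,\frac\Lambda s\Big\}.\qquad∎$$

## Appendix D. Proof of Thm. 4

Let $V$ range over the joint laws of $(\Theta,Y)$ that are supported where $\mathcal M>0$. Put $G=\mathfrak g(\Theta)$ and $c(V)=\mathbb E_V\log\mathcal M(Y|\Theta)$. Define the continuous concave functions
$$A(V)=H(Y)+c(V),\qquad B(V)=H(G)+H(Y|\Theta)+c(V).$$
If $V$ is a type of length $n$, let $T_Y$ and $T_G$ be its marginal type classes. Let $k_V$ be the number of output sequences that have joint type $V$ with a fixed input sequence of type $V_\Theta$. Standard type counting gives, uniformly in $V$,
$$U(V):=e^{nc(V)}\min\{|T_Y|,\ |T_G|k_V\}=\exp\big(n\min\{A(V),B(V)\}+O(\log n)\big).$$

*Upper bound.* Fix a selection in (1). Classify each output sequence with a nonzero term by its joint type with a selected input of maximum likelihood. The class of $V$ has at most $\min\{|T_Y|,|T_G|k_V\}$ members, each contributing $e^{nc(V)}$. Thus $e^{\Pi^{[n]}}\le\sum_VU(V)$, a sum with polynomially many terms.

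*Lower bound.* Fix a type $V$. Independently for each $m\in T_G$, choose $\phi(m)$ uniformly among the sequences of type $V_\Theta$ whose secret sequence is $m$. Extend $\phi$ arbitrarily to a selection.

For $y\in T_Y$, let $J_y$ count the $m\in T_G$ for which $(\phi(m),y)$ has type $V$. It is a sum of independent indicators. By permutation symmetry, its mean is $\eta=|T_G|k_V/|T_Y|$. So
$$\mathbb P(J_y\ge1)\ge1-e^{-\eta}\ge\tfrac12\min\{1,\eta\}.$$
Summing over $y$ gives $e^{\Pi^{[n]}}\ge U(V)/2$.

*The limit.* These bounds, the density of types, and the minimax theorem give
$$\lim_n\frac{\Pi^{[n]}}n=\max_V\min\{A,B\}=\min_{\lambda\in[0,1]}\max_V\big((1-\lambda)A+\lambda B\big).$$
For $\lambda=0$, the inner maximum is $\mathcal L$. For $\lambda=1/\alpha>0$, use $B-A=H(\Theta|Y)-H(\Theta|G)$ and $-H(\Theta|G)=\max_p\mathbb E\log p_G(\Theta)$. The inner maximum becomes
$$\max_p\max_V\Big(H(Y)+\frac1\alpha\Big[H(\Theta|Y)+\mathbb E\log\big(p_G(\Theta)\mathcal M(Y|\Theta)^\alpha\big)\Big]\Big).$$
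Apply the identity $\max_v\big(H(v)+\sum_jv_j\log c_j\big)=\log\sum_jc_j$, first to $V_{\Theta|Y}$ and then to $V_Y$. The result is $F_\alpha$.

*Additivity.* Product selections give $\Pi^{[n]}\ge n\Pi$, and (1) gives $\Pi^{[n]}\le n\min\{\log s,\mathcal L\}$. This settles the case $\Pi=\min\{\log s,\mathcal L\}$.

Otherwise $F_\infty>\Pi$ and $\Pi<\log s$. Take an optimal selection $\phi$. Since $\Pi<\log s$, some output has positive probability under two selected inputs. At that output, the $\ell_\alpha$ norm of $(\mathcal M(y|\phi(g)))_g$ strictly exceeds its maximum entry. Taking $p_g$ to be the point mass at $\phi(g)$ therefore gives $F_\alpha>\Pi$ for every finite $\alpha$. The minimum over $\alpha\in[1,\infty]$ is attained, so it too exceeds $\Pi$. ∎

## Appendix E. Proof of Prop. 1

The upper bound is Thm. 1. For the lower bound, let the secret tuple be uniform over the $k^n$ tuples formed from the given $k$ values. In each coordinate, each value occurs in $k^{n-1}$ tuples. We can therefore assign inputs so that, in every coordinate, distinct tuples receive distinct inputs.

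The attacker looks for an output that equals an input assigned in that coordinate, and guesses the corresponding tuple. This succeeds if at least one copy returns its input and no uniform draw hits an assigned input. The probability of that event is at least $1-(1-p)^n-nk^n/|\mathbf\Theta|$. Dividing by the prior guessing probability $k^{-n}$ proves the bound. ∎
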